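\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\E{\mathbb{E}}
\def\K{\mathcal{K}}
\def\Rp{\mathcal{R}_p}
\def\L{\mathscr{L}}
\def\dist{{\rm dist}}
\def\la{\langle}
\def\ra{\rangle}
\def\lm{\lambda}
\def\olm{\bar\lambda}
\def\ox{\bar x}
\def\ou{\bar u}
\def\oS{\bar S}
\def\oY{\bar Y}
\def\ph{\varphi}
\def\ve{\varepsilon}
\def\Go{\Gamma^\circ}

\begin{document}
\begin{center}
{\large\bf LIMITS OF SECOND-ORDER SUFFICIENCY FOR THE AUGMENTED LAGRANGIAN METHOD IN CONIC FORMULATIONS OF $\ell_p$ PROBLEMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

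\noindent{\bf Abstract.} The local theory of the augmented Lagrangian method (ALM) developed by Hang, Mordukhovich and Sarabi for second-order cone programs uses second-order sufficiency and calmness of the multiplier mapping. Both properties depend on how a problem is written. We determine what rewriting can achieve for the minimization of $g(x)+\|x\|_p^p$, where $p>1$ is rational, $g$ is convex and $\mathcal C^2$-smooth, and the minimizer has a zero coordinate and a positive definite Hessian of $g$. Consider all second-order cone and semidefinite representations of $\|x\|_p^p$ with affine data that give strictly feasible programs with bounded solution sets. Among them, second-order sufficiency can be achieved exactly when $p\le4$, calmness exactly when $p\ge4/3$, and both together exactly when $p\in\{4/3,2,4\}$. For every other $p$, the best exponent in a KKT error bound is $\min\{1/2,2/(r-2)\}$ with $r=\max\{p,p/(p-1)\}$. For those $p$, second-order sufficiency forces the worst-case multiplier error of the exact ALM with bounded penalties to be at least of order $k^{-1/2}$. When $1<p<2$, nonlinear $\mathcal C^2$ representations with bounded multiplier sets also achieve both properties only for $p=4/3$.

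\section{Introduction}

This paper is concerned with conic programs of the form
\begin{equation}\label{CP}
\mbox{minimize }\;f(u)\;\mbox{ subject to }\;\Phi(u)\in\K,
\end{equation}
where $f$ and $\Phi$ are $\mathcal C^2$-smooth and $\K$ is a finite product of {\em second-order cones} (half-lines included) and cones of positive semidefinite matrices. The {\em augmented Lagrangian} of \eqref{CP} is
\[
\L(u,\lm,\rho):=f(u)+\frac\rho2\dist^2\big(\Phi(u)+\rho^{-1}\lm;\K\big)-\frac1{2\rho}\|\lm\|^2,
\]
and the exact {\em augmented Lagrangian method} (ALM) with penalties $\rho_k>0$ is the iteration
\begin{equation}\label{ALM}
u^{k+1}\in{\rm argmin}\,\L(\cdot,\lm^k,\rho_k),\qquad\lm^{k+1}:=\Pi_{-\K}\big(\rho_k\Phi(u^{k+1})+\lm^k\big).
\end{equation}

For one second-order cone, Hang, Mordukhovich and Sarabi \cite[Theorem~3.1]{hms} derived a Lipschitzian error bound for the Karush-Kuhn-Tucker (KKT) system from two hypotheses: the {\em second-order sufficient condition} (SOSC) and the {\em calmness of the multiplier mapping}. When the multiplier is also unique, they proved local linear convergence of the ALM without driving $\rho_k$ to infinity \cite[Theorem~5.3]{hms}. Related error bounds and convergence theorems for more general cones, some of which allow nonunique multipliers, are given in \cite{hs,ks,ms,wd}. In nonlinear programming the SOSC alone is enough \cite{fs}. In contrast, \cite[Example~3.2]{hms} exhibits a second-order cone program that satisfies the SOSC but has no Lipschitzian error bound.

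Such an example concerns one way of writing a problem. Second-order cone programs are usually obtained from other models by adding variables, and there is much freedom in doing so. One could therefore hope that the theory of \cite{hms} reaches every well-behaved cone-representable problem once the formulation is chosen with care. We show that it does not, and we measure the loss exactly, for one of the basic applications of second-order cones \cite{ag,bn}:
\begin{equation}\label{P}
\mbox{minimize }\;F(x):=g(x)+\ph(x)\;\mbox{ over }\;x\in\R^n,\qquad\ph(x):=\sum_{i=1}^n|x_i|^p.
\end{equation}
Our {\em standing assumptions} are that $1<p<\infty$, that $g$ is convex and $\mathcal C^2$-smooth, and that the minimizer $\ox$ of \eqref{P} satisfies $\nabla^2g(\ox)\succ0$ and $\ox_1=0$. Except in Section~\ref{sec6}, the number $p$ is rational. We put $q:=p/(p-1)$. The simplest instance is $F(x)=x^2+|x|^p$ on $\R$. Note that $F$ is always strongly convex around $\ox$.

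A {\em lift} of $\ph$ is a representation
\begin{equation}\label{lift}
\ph(x)=\min_z\big\{h(x,z)\;\big|\;\Phi(x,z)\in\K\big\}\quad\mbox{for all }\;x\in\R^n
\end{equation}
with affine $h$ and $\Phi$. The number of variables and the number and sizes of the cones are arbitrary, the coordinates of $x$ need not be treated separately, and linear equations are understood to have been eliminated. A lift turns \eqref{P} into \eqref{CP} with $u=(x,z)$ and $f(u)=g(x)+h(u)$. We call it {\em regular} if this program is strictly feasible and has a bounded solution set. Regularity is automatic under the SOSC and uniqueness of the multiplier. Our main results for regular lifts are as follows.

\smallskip
\noindent{\bf(a)} The SOSC can be achieved if and only if $p\le4$, and calmness if and only if $p\ge4/3$. However, they can be achieved {\em simultaneously} if and only if $p\in\{4/3,2,4\}$.

\smallskip
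\noindent{\bf(b)} For all other $p$, the best H\"older exponent of a KKT error bound is $\min\{1/2,2/(r-2)\}$, where $r:=\max\{p,q\}$. In particular, the best exponent is never strictly between $1/2$ and $1$.

\smallskip
\noindent{\bf(c)} For these other $p$, the worst-case multiplier error of \eqref{ALM} with bounded penalties is at least of order $k^{-1/2}$ on {\em every} regular lift satisfying the SOSC. Without the SOSC, a uniform linear rate can be achieved if and only if $p\ge4/3$. We find the optimal sublinear rates in both situations.

\smallskip
The lower bounds allow semidefinite lifts, while the matching constructions use only three-dimensional second-order cones. For $p=3/2$ or $p=3$, statement (c) says that a uniform linear rate is available on a regular lift only if one gives up second-order sufficiency.

Let us describe the closest earlier work. For convex conic programs, linear convergence of the ALM follows from quadratic growth of the dual problem \cite{cst}, which can be verified under strict complementarity; see \cite{ldz} and, for splitting methods, \cite{dly}. H\"olderian error bounds and slow convergence for a {\em given} degenerate conic system are studied in \cite{llp,osw,sww,sturm}. The obstructions surveyed in \cite{fgpst} apply to {\em all} lifts of a set, but they concern the size of a lift and the types of its cones. We know of no published result that determines the best KKT error bound or ALM rate over all lifts of \eqref{P}.

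Several of our tools are borrowed. Mediated sets were introduced by Reznick \cite{rez}, and their use in building second-order cone representations of powers is developed in \cite{mw,wang}. Identity \eqref{fact} below is a form of the slack factorization of Gouveia, Parrilo and Thomas \cite{gpt}. Decay rates of eigenvalues along central paths are used in \cite{sww}, and semialgebraic expansions of such paths in \cite{bmn}.

The paper is organized as follows. Section~\ref{sec2} collects preliminaries. Section~\ref{sec3} establishes a restriction on the primal and dual growth of every regular lift, and Section~\ref{sec4} shows that it is the only restriction. Statements (a)--(c) are proved in Section~\ref{sec5}. The concluding Section~\ref{sec6} treats nonlinear lifts for $1<p<2$.

Throughout, $\B_\delta(u)$ is the closed ball of radius $\delta$ around $u$, $\Pi_\Omega$ is the projection onto $\Omega$, $A^*$ is the adjoint of $A$, and $e_1$ is the first unit vector. Matrices carry the trace inner product. The letters $c$ and $C$ denote positive constants that may change from line to line.

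\section{Preliminaries from Variational Analysis and Conic Duality}\label{sec2}

With $L(u,\lm):=f(u)+\la\lm,\Phi(u)\ra$, the KKT system of \eqref{CP} reads $\nabla_uL(u,\lm)=0$, $\lm\in N_\K(\Phi(u))$. Its {\em residual} and the {\em multiplier mapping} at $\ou$ are
\begin{align*}
\sigma(u,\lm)&:=\|\nabla_uL(u,\lm)\|+\big\|\Phi(u)-\Pi_\K\big(\Phi(u)+\lm\big)\big\|,\\
M_{\ou}(v,w)&:=\big\{\lm\;\big|\;\nabla_uL(\ou,\lm)=v,\;\lm\in N_\K\big(\Phi(\ou)+w\big)\big\},
\end{align*}
and $\Lambda:=M_{\ou}(0,0)$ is the set of multipliers. We say that {\em calmness} holds at a KKT pair $(\ou,\olm)$ if $\dist(\lm;\Lambda)\le C(\|v\|+\|w\|)$ for all small $(v,w)$ and all $\lm\in M_{\ou}(v,w)$ near $\olm$. The SOSC at $(\ou,\olm)$ requires that
\[
\la\nabla^2_{uu}L(\ou,\olm)w,w\ra+{\rm d}^2\delta_\K\big(\Phi(\ou),\olm\big)\big(\nabla\Phi(\ou)w\big)>0
\]
for all $w\ne0$ with $\nabla\Phi(\ou)w\in T_\K(\Phi(\ou))\cap\{\olm\}^\perp$, where ${\rm d}^2\delta_\K$ is the second subderivative of the indicator function of $\K$. We use it only through the following known result for $\mathcal C^2$-cone reducible constraints; see \cite[Theorems~3.86 and~3.137]{bs} and, for the formulation via ${\rm d}^2\delta_\K$, \cite{mms}.

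\begin{proposition}[\bf SOSC and quadratic growth]\label{qg}
Let $(\ou,\olm)$ be a KKT pair and let $\Lambda$ be bounded, which is equivalent to Robinson's constraint qualification at $\ou$. Then the SOSC implies that $f(u)\ge f(\ou)+c\|u-\ou\|^2$ for all feasible $u$ near $\ou$. The converse is true if $\Lambda=\{\olm\}$.
\end{proposition}

It is convenient to write all cones in matrix form by means of a classical embedding. Let $H_1,\ldots,H_l$ be symmetric, traceless, pairwise anticommuting matrices of order $2^l$ with $H_i^2=I$. One may take $H_i=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)^{\otimes(i-1)}\otimes\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\otimes I_2^{\otimes(l-i)}$. The mapping
\[
(y_0,\ldots,y_l)\mapsto2^{-l/2}\big(y_0I+y_1H_1+\cdots+y_lH_l\big)
\]
is an isometry whose range is closed under squaring. Its value is positive semidefinite exactly when $y$ lies in the second-order cone. Taking block-diagonal sums, we may thus assume that
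\[
\K=\{Y\in\E\;|\;Y\succeq0\},
\]
where the ambient space $\E$ consists of symmetric $m\times m$ matrices, contains $I$, and is closed under squaring. Then $\E$ contains the inverses and spectral projectors of its elements, and $PSP\in\E$ whenever $P,S\in\E$. For $X\succ0$, $S\succeq0$, and an orthogonal projector $P$ we have
\begin{equation}\label{mat}
S\preceq\la X^{-1},S\ra X\quad\mbox{and}\quad\|PS\|^2\le\|S\|\,\la P,S\ra.
\end{equation}
Consequently, if $P$ projects onto the kernel of a fixed matrix $Y\succeq0$, then
\begin{equation}\label{face}
\|S-PSP\|\le C\la S,Y\ra^{1/2}\quad\mbox{for all }\;S\succeq0\;\mbox{ in a bounded set}.
\end{equation}

Now consider a regular lift. The program \eqref{CP} is convex, and its set of KKT pairs is a nonempty compact product $U\times\Lambda$, where $U$ is the solution set. Conversely, for affine $\Phi$ Robinson's condition amounts to strict feasibility. Proposition~\ref{qg} therefore shows that any lift satisfying the SOSC with a unique multiplier is regular.

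Fix a KKT pair $(\ou,\olm)$ and put $\oY:=\Phi(\ou)$, $\oS:=-\olm$, $A:=\nabla_x\Phi$, and $B:=\nabla_z\Phi$. With $\bar\xi:=\nabla\ph(\ox)=-\nabla g(\ox)$, define
\[
\ph_0(w):=\ph(\ox+w)-\ph(\ox)-\la\bar\xi,w\ra,\qquad g_0(w):=g(\ox+w)-g(\ox)+\la\bar\xi,w\ra.
\]
The KKT conditions give $\Delta(u):=\la\oS,\Phi(u)\ra=h(u)-\ph(\ox)-\la\bar\xi,x-\ox\ra$. Hence $\ph_0(x-\ox)$ is the minimum of $\Delta(x,\cdot)$ over feasible points, and
\begin{equation}\label{pgap}
f(u)-f(\ou)=g_0(x-\ox)+\Delta(u).
\end{equation}
Call $S\in\K$ {\em dual feasible} if $B^*(S-\oS)=0$, and write $v(S):=-A^*(S-\oS)$. For such $S$ and any $u$,
\begin{equation}\label{fact}
\la S,\Phi(u)\ra=\Delta(u)+\la S,\oY\ra-\la v(S),x-\ox\ra.
\end{equation}
We need two facts linking dual feasible points with affine minorants of $\ph_0$.

\smallskip
\noindent{\bf(D1)} If $S$ is dual feasible, then $\la v(S),\cdot\ra-\la S,\oY\ra\le\ph_0$.

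\noindent{\bf(D2)} If $\la v,\cdot\ra-\ve\le\ph_0$, then some dual feasible $S$ satisfies $v(S)=v$ and $\la S,\oY\ra\le\ve$.

\smallskip
\noindent The first follows from \eqref{fact}. The second is strong conic duality for the strictly feasible problem of minimizing $\Delta(u)-\la v,x-\ox\ra$ subject to $\Phi(u)\in\K$.

Define the {\em dual gap} by $D(\lm):=f(\ou)-\inf_uL(u,\lm)$ for $\lm\in-\K$ and $D(\lm):=\infty$ otherwise. It is convex and nonnegative, and it vanishes exactly on $\Lambda$. If $D(-S)<\infty$, then $S$ is dual feasible. For dual feasible $S$, formulas \eqref{pgap} and \eqref{fact} yield
\begin{equation}\label{dgap}
D(-S)=\la S,\oY\ra+g_0^*\big(-v(S)\big),\qquad c\|v\|^2\le g_0^*(v)\le C\|v\|^2\;\mbox{ for small }v.
\end{equation}
The bounds on the conjugate $g_0^*$ hold because $g$ is convex and $\nabla^2g(\ox)\succ0$.

We say that the lift has {\em primal exponent} $\alpha\in(0,1/2]$ and {\em dual exponent} $\beta\in(0,1/2]$ at $(\ou,\olm)$ if, respectively,
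\[
\dist(u;U)\le C\big(f(u)-f(\ou)\big)^\alpha\quad\mbox{and}\quad\dist(\lm;\Lambda)\le CD(\lm)^\beta
\]
for all feasible $u$ near $\ou$ and all $\lm$ near $\olm$. It has an {\em error bound with exponent} $\theta\in(0,1]$ if
\[
\dist\big((u,\lm);U\times\Lambda\big)\le C\sigma(u,\lm)^\theta\quad\mbox{for all }\;(u,\lm)\;\mbox{ near }\;(\ou,\olm).
\]

\begin{lemma}[\bf reduction to primal and dual exponents]\label{red}
At a KKT pair $(\ou,\olm)$ of a regular lift the following hold:\\[1ex]
{\bf(i)} The SOSC yields primal exponent $1/2$, and calmness yields dual exponent $1/2$.\\[1ex]
{\bf(ii)} An error bound with exponent $\theta$ yields primal and dual exponents $\theta/(1+\theta)$.
\end{lemma}
\begin{proof}
The first claim of (i) follows from Proposition~\ref{qg}. For the second, let $\lm=-S$ be near $\olm$ with $D(\lm)<\infty$, and let $P$ project onto $\ker\oY$. The matrix $PSP$ is near $P\oS P=\oS$. By \eqref{face} and \eqref{dgap}, we have $\|S-PSP\|\le CD(\lm)^{1/2}$ and $-PSP\in M_{\ou}(v,0)$ with $\|v\|\le CD(\lm)^{1/2}$. Calmness gives $\dist(\lm;\Lambda)\le CD(\lm)^{1/2}$.

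To verify (ii), take a pair $(u_0,\lm_0)$ near $(\ou,\olm)$ with $u_0$ feasible and $D(\lm_0)<\infty$. Let $d>0$ be its distance to $U\times\Lambda$, and set $\eta:=f(u_0)-f(\ou)+D(\lm_0)>0$ and $\tau:=d^2/(4\eta)$. Let $(u,\lm)$, with $\lm\in-\K$, be the saddle point of
\[
L(u,\lm)+\frac1{2\tau}\big(\|u-u_0\|^2-\|\lm-\lm_0\|^2\big).
\]
Then $\nabla_uL(u,\lm)=(u_0-u)/\tau$ and $\lm\in N_\K(\Phi(u)-(\lm-\lm_0)/\tau)$. Put $\ell:=\|(u,\lm)-(u_0,\lm_0)\|$. Since $y\mapsto y-\Pi_\K(y+\lm)$ is nonexpansive, we get $\sigma(u,\lm)\le2\ell/\tau$. The same two relations and the convexity of $L(\cdot,\lm)$ give
\[
\ell^2/\tau\le\big(L(u_0,\lm)-L(u,\lm)\big)+\big(L(u,\lm)-L(u,\lm_0)\big)\le\eta.
\]
Thus $\ell\le d/2$ and $\sigma(u,\lm)\le4\eta/d$. The error bound at $(u,\lm)$ implies $d/2\le C(4\eta/d)^\theta$, that is, $d\le C\eta^{\theta/(1+\theta)}$. It remains to choose $\lm_0=\olm$ or $u_0=\ou$.
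\end{proof}

\section{Growth Restrictions for Arbitrary Regular Lifts}\label{sec3}

Denote by $\Rp$ the set of rational pairs $(a,b)\in(0,1/2]^2$ satisfying
\begin{align}
&a=\tfrac12\;\mbox{ or }\;2a+b\le1,\label{c1}\\
&b=\tfrac12\;\mbox{ or }\;a+2b\le1,\label{c2}\\
&[a,1-b]\;\mbox{ contains at least one of the numbers }\;\tfrac1p,\;\tfrac2p,\;\tfrac2p-1.\label{c3}
\end{align}
The goal of this section is to show that the exponents of every regular lift are dominated by a pair from $\Rp$.

A finite set $\Gamma$ of rational numbers with $\{0,1\}\subset\Gamma\subset[0,1]$ is {\em mediated} if each $\gamma\in\Go:=\Gamma\setminus\{0,1\}$ is the midpoint of two elements $\gamma^-<\gamma^+$ of $\Gamma$. We extract such a set from a central path. Each $\gamma\in\Go$ produces a primal quantity decaying like $t^\gamma$ and a dual one decaying like $t^{1-\gamma}$. This is the source of the conflict between the SOSC and calmness.

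\begin{theorem}[\bf slowly converging primal and dual points]\label{lower}
Let $p\ne2$, let $(\ou,\olm)$ be a KKT pair of a regular lift, and let $\delta>0$. Then there are $(a,b)\in\Rp$ and $c,C>0$ such that for all small $t>0$ one can find a feasible $u_t\in\B_\delta(\ou)$ and $\lm_t\in\B_\delta(\olm)$ with
\[
f(u_t)-f(\ou)\le Ct,\quad\dist(u_t;U)\ge ct^a,\qquad D(\lm_t)\le Ct,\quad\dist(\lm_t;\Lambda)\ge ct^b.
\]
\end{theorem}
\begin{proof}
We use two standard facts \cite{bcr}. A semialgebraic set-valued mapping with nonempty values has a semialgebraic selection. A bounded semialgebraic function of small $t>0$ is a convergent power series in $t^{1/N}$ for some positive integer $N$.

\smallskip
{\bf Step 1:} {\em the central path over $\ox$.} If $(x',z')$ is strictly feasible, then its average with a feasible point over $2\ox-x'$ is a strictly feasible point over $\ox$. Since $U$ is bounded, $B$ is injective and $\Delta(\ox,z)\ge c\|z\|-C$ for feasible $(\ox,z)$. Hence for $t\in(0,1]$ the function $\Delta(\ox,z)-t\log\det\Phi(\ox,z)$ has a unique minimizer $z(t)$ on $\{z\,|\,\Phi(\ox,z)\succ0\}$. Put
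\[
u(t):=(\ox,z(t)),\qquad X(t):=\Phi(u(t)),\qquad S(t):=tX(t)^{-1}\in\K.
\]
The optimality condition says that $S(t)$ is dual feasible, and it shows that these curves are semialgebraic. By \eqref{fact},
\begin{equation}\label{sep}
\la X(t),S(s)\ra=\Delta(u(t))+\la S(s),\oY\ra.
\end{equation}
Both terms on the right are nonnegative, and their sum is $mt$ when $s=t$. Therefore
\begin{equation}\label{gaps}
\Delta(u(t))\le mt\quad\mbox{and}\quad\la S(t),\oY\ra\le mt.
\end{equation}
Combining \eqref{sep}, \eqref{gaps}, and \eqref{mat}, we obtain
\begin{equation}\label{mono}
\frac{s}{2mt}X(t)\preceq X(s)\preceq2mX(t)\quad\mbox{whenever }\;0<s\le t\le1.
\end{equation}
In particular, $ctI\preceq X(t)\preceq CI$, and so $X(t)$, $S(t)$, and $z(t)$ are bounded.

\smallskip
{\bf Step 2:} {\em a fixed basis for the whole path.} For $w\in\R^m\setminus\{0\}$, the expansion of $\la w,X(t)w\ra$ has a rational leading exponent in $[0,1]$, which we call the order of $w$. The sets $\{w\,|\,\la w,X(t)w\ra=O(t^\gamma)\}$ form a chain of subspaces. Choose a basis of $\R^m$ that contains a basis of each of them, and let $\gamma_1,\ldots,\gamma_m$ be the orders of its vectors. A nontrivial combination of basis vectors of the same order has exactly that order.

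Let $T$ have these vectors as columns. For the rest of the proof, the entries of a primal matrix $Y$ (a value of $\Phi$) mean those of $T^*YT$, and the entries of a dual matrix $S$ mean those of $T^{-1}S(T^*)^{-1}$. This preserves $\la Y,S\ra$, the semidefinite order, and the relation $S(t)=tX(t)^{-1}$.

Set $J_t:={\rm diag}(t^{\gamma_i/2})$. The matrices $J_t^{-1}X(t)J_t^{-1}$ are positive definite with bounded diagonal. They therefore converge to some $\widehat X\succeq0$ as $t\downarrow0$. We claim that $\widehat X\succ0$. Taking $s=t/2$ in \eqref{mono} and passing to the limit gives $J_{1/2}\widehat XJ_{1/2}\preceq2m\widehat X$. Thus $\ker\widehat X$ is invariant under $J_{1/2}$. If this kernel were nonzero, it would contain an eigenvector of $J_{1/2}$. That eigenvector would describe a nontrivial combination of basis vectors of one order $\gamma$ whose own order exceeds $\gamma$, which is impossible. We have proved that
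\begin{equation}\label{lim}
J_t^{-1}X(t)J_t^{-1}\to\widehat X\succ0\quad\mbox{and}\quad t^{-1}J_tS(t)J_t\to\widehat X^{-1}\succ0.
\end{equation}

\smallskip
{\bf Step 3:} {\em the set $\Gamma:=\{0,1,\gamma_1,\ldots,\gamma_m\}$ is mediated.} Write $\omega_{ij}:=(\gamma_i+\gamma_j)/2$. Consider semialgebraic curves with
\begin{equation}\label{dom}
0\preceq Y(t)\preceq CX(t)\quad\mbox{and}\quad0\preceq W(s)\preceq CS(s).
\end{equation}
Then $Y_{ij}(t)=O(t^{\omega_{ij}})$ and $W_{ij}(s)=O(s^{1-\omega_{ij}})$. Denote by $Y_{ij}[\omega]$ the coefficient of $t^\omega$ in $Y_{ij}(t)$, and use the same notation for $W$. We have $Y_{ij}[\omega]=0$ if $\omega_{ij}>\omega$, and $W_{ij}[1-\omega]=0$ if $\omega_{ij}<\omega$. Hence the coefficient of $t^\omega s^{1-\omega}$ in $\la Y(t),W(s)\ra$ equals
\begin{equation}\label{coef}
\sum_{(i,j):\;\omega_{ij}=\omega}Y_{ij}[\omega]\,W_{ij}[1-\omega].
\end{equation}
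Apply this to $Y=X$, $W=S$, and $\omega=\gamma\in\Go$. The coefficient is zero because \eqref{sep} contains no mixed terms. If $\gamma$ were not the midpoint of two distinct orders, the sum \eqref{coef} would run over $\gamma_i=\gamma_j=\gamma$. It would then be the inner product of corresponding principal submatrices of $\widehat X$ and $\widehat X^{-1}$, which is positive. This contradiction shows that $\Gamma$ is mediated.

\smallskip
{\bf Step 4:} {\em $2/p$ is a sum of two elements of $\Gamma$.} Since $\ox_1=0$, we have $\ph_0(\pm t^{1/p}e_1)=t$. Select semialgebraic feasible curves $u_\pm(t)$ over $\ox\pm t^{1/p}e_1$ with $\Delta(u_\pm(t))=t$. Young's inequality gives $\pm s^{1/q}w_1-s\le|w_1|^p\le\ph_0(w)$. By (D2) we can select semialgebraic dual feasible curves $W_\pm(s)$ with $v(W_\pm(s))=\pm s^{1/q}e_1$ and $\la W_\pm(s),\oY\ra\le s$. When \eqref{fact} is summed over the two signs, its last term drops out, and \eqref{gaps} yields
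\[
\big\la S(t),\Phi(u_+(t))+\Phi(u_-(t))\big\ra\le Ct,\qquad\big\la W_+(s)+W_-(s),X(s)\big\ra\le Cs.
\]
It follows from \eqref{mat} that $Y(t):=\Phi(u_+(t))$ and $W(s):=W_+(s)$ satisfy \eqref{dom}. On the other hand, \eqref{fact} gives
\[
\la Y(t),W(s)\ra=t+\la W(s),\oY\ra-t^{1/p}s^{1/q}.
\]
So the sum \eqref{coef} with $\omega=1/p$ equals $-1$. It is thus nonempty, and $\gamma_i+\gamma_j=2/p$ for some $i,j$.

Since $p\ne2$, this implies $\Go\ne\emptyset$. Put $a:=\min\Go$ and $b:=1-\max\Go$. Necessarily $a^-=0$, so that $2a\in\Gamma$, and thus $2a=1$ or $2a\le1-b$. This proves $a\le1/2$ and \eqref{c1}. In the same way $1-2b\in\Gamma$, which proves $b\le1/2$ and \eqref{c2}. If both $\gamma_i$ and $\gamma_j$ lie in $\Go$, then $1/p\in[a,1-b]$. Otherwise one of them is $0$ or $1$, and the other lies in $\Go$ and equals $2/p$ or $2/p-1$. Hence $(a,b)\in\Rp$.

\smallskip
{\bf Step 5:} {\em construction of $u_t$ and $\lm_t$.} By \eqref{pgap} and \eqref{gaps}, $f(u(t))-f(\ou)\le mt$. The dual curve needs a correction because $v(S(t))$ may be too large. Let $R$ change the signs of the coordinates at which $\ox$ vanishes, so that $\ph_0\circ R=\ph_0$. By (D1) and (D2) there is a dual feasible $S'(t)$ with $v(S'(t))=Rv(S(t))$ and $\la S'(t),\oY\ra\le mt$. The average $S''(t):=(S(t)+S'(t))/2$ is dual feasible and satisfies $S''(t)\succeq S(t)/2$. It is bounded, since $\la S''(t),X(1)\ra\le2m$ by \eqref{fact}.

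The vector $v:=v(S''(t))$ lies in the subspace $\{w\,|\,Rw=w\}$, on which $\ph_0(w)\le C\|w\|^2$ near the origin. If $v\ne0$, apply (D1) at $w=t^{1/2}v/\|v\|$ to get $\|v\|\le Ct^{1/2}$. Hence $D(-S''(t))\le Ct$ by \eqref{dgap}. For a small fixed $\ve>0$, the points
\[
u_t:=(1-\ve)\ou+\ve u(t)\quad\mbox{and}\quad\lm_t:=(1-\ve)\olm-\ve S''(t)
\]
lie in the prescribed balls, and their gaps are at most $Ct$ by convexity.

It remains to estimate the distances. For $u\in U$, formula \eqref{fact} gives $\la S(t),\Phi(u)\ra\le mt$, and so $\Phi(u)\preceq mX(t)$ for all $t$. Thus $\Phi(u)_{ii}=0$ whenever $\gamma_i>0$. Similarly, $-S\in\Lambda$ implies $S\preceq mS(t)$ for all $t$, and thus $S_{jj}=0$ whenever $\gamma_j<1$. Choose $i$ and $j$ with $\gamma_i=a$ and $\gamma_j=1-b$. By \eqref{lim},
\[
\Phi(u_t)_{ii}\ge ct^a\quad\mbox{and}\quad(-\lm_t)_{jj}\ge ct^b.
\]
The left-hand sides are values of fixed affine functions that vanish on $U$ and $\Lambda$, respectively. This completes the proof.
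\end{proof}

\section{Second-Order Cone Lifts with Optimal Growth}\label{sec4}

Here we realize every pair $(a,b)\in\Rp$. Let $N$ be a common denominator of $a$, $b$, and $1/p$, and let $\Gamma$ consist of $0$, $1$, and all multiples of $1/N$ in $[a,1-b]$. The inner points of this progression are midpoints of their neighbors. By \eqref{c1} and \eqref{c2}, the numbers $2a$ and $1-2b$ belong to $\Gamma$, which takes care of its two ends. Thus $\Gamma$ is mediated, and we fix $\gamma^\pm$ for each $\gamma\in\Go$.

Introduce one more index $\star$. Using \eqref{c3}, choose $\star^-\le\star^+$ in $\Gamma$ with sum $2/p$. Delete from $\Go$ all elements that cannot be reached from $\star$ by steps $j\mapsto j^\pm$. The remaining set $\Gamma$ is still mediated, and $\Go\subset[a,1-b]$.

For a scalar $x$, take a variable $z_\gamma$ for each $\gamma\in\Go$ and a variable $\zeta_j$ for each $j\in\Go\cup\{\star\}$ with $j^+=1$. With the conventions $z_0:=1$ and $z_\star:=x$, impose the constraints
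\begin{equation}\label{blocks}
\Phi_j:=\begin{pmatrix}z_{j^-}&z_j\\z_j&z_{j^+}\end{pmatrix}\succeq0,\quad j\in\Go\cup\{\star\},\qquad\mbox{where $z_{j^+}$ is replaced by $\zeta_j$ if $j^+=1$}.
\end{equation}
The cone of positive semidefinite $2\times2$ matrices is isometric to the second-order cone in $\R^3$. We call $j^-$ and $j^+$ the {\em labels} of the two diagonal entries of block $j$. The system \eqref{blocks} differs from the usual representation by mediated sets \cite{wang} in giving each occurrence of the label $1$ its own variable. This makes the multiplier unique.

\begin{lemma}[\bf maximum principle on mediated sets]\label{chain}
Let $\Gamma$ be mediated, and let numbers $\mu_\gamma\ge0$, $\gamma\in\Gamma$, satisfy $\mu_0,\mu_1\le C_0$ and $\mu_\gamma\le C_0\big(1+\sqrt{\mu_{\gamma^-}\mu_{\gamma^+}}\big)$ for $\gamma\in\Go$. Then all $\mu_\gamma$ are bounded by a constant depending only on $C_0$ and $\Gamma$.
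\end{lemma}
\begin{proof}
Let $\bar\mu:=\max\{1,\max_\gamma\mu_\gamma\}$ and number the elements of $\Gamma$ in increasing order starting from zero. Since $\gamma^-<\gamma$ and $\mu_{\gamma^+}\le\bar\mu$, induction bounds the $i$th number by $C\bar\mu^{1-2^{-i}}$. Hence $\bar\mu\le C\bar\mu^{1-2^{-|\Gamma|}}$, which proves the claim.
\end{proof}

Let $\psi(x)$ be the infimum of $\sum_j\zeta_j$ subject to \eqref{blocks}. The choice $z_\gamma=|x|^{p\gamma}$, $\zeta_j=|x|^p$ is feasible, and $x=0$, $z_\gamma=2^{\gamma^2}$, $\zeta_j=2$ is strictly feasible. Suppose that a feasible point has $\sum_j\zeta_j\le t$ with $t>0$. Lemma~\ref{chain} with $\mu_0=\mu_1=1$ and $\mu_\gamma=|z_\gamma|t^{-\gamma}$ gives $|z_\gamma|\le Ct^\gamma$, and then block $\star$ gives $|x|\le Ct^{1/p}$. So the level sets are compact, the infimum is attained, and $\psi(1)>0$. For $s>0$ the transformation $(x,z_\gamma,\zeta_j)\mapsto(\pm s^{1/p}x,s^\gamma z_\gamma,s\zeta_j)$ preserves feasibility, whence $\psi(x)=\psi(1)|x|^p$.

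Use one copy of \eqref{blocks}, with the objective $\kappa\sum_j\zeta_j$ and $\kappa:=1/\psi(1)$, for each coordinate $x_i$. This gives a regular lift of $\ph$, which we call the {\em $(a,b)$-lift}. Once $x=\ox$ is fixed, its KKT system splits by coordinates. If $\ox_i=0$, the corresponding part is solved by setting all auxiliary variables to zero and taking
\begin{equation}\label{zero}
\oS_j={\rm diag}(0,\kappa)\;\mbox{ if }\;j^+=1,\qquad\oS_j=0\;\mbox{ otherwise}.
\end{equation}
We fix a KKT pair $(\ou,-\oS)$ that has this form at all zero coordinates.

\begin{lemma}[\bf perturbation estimates for the $(a,b)$-lift]\label{est}
Let $Y,S\in\K$ range over bounded sets and let $t\in(0,1]$. The following hold:\\[1ex]
{\bf(i)} If $\la\oS,Y\ra\le t$, $\|x-\ox\|\le t^{1/2}$, and $\|Y-\Phi(u)\|\le t^{1-b}$, then $\|u-\ou\|\le Ct^a$.\\[1ex]
{\bf(ii)} If $\la S,\oY\ra\le t$, $\|A^*(S-\oS)\|\le t^{1/2}$, and $\|B^*(S-\oS)\|\le t^{1-a}$, then $\|S-\oS\|\le Ct^b$.\\[1ex]
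{\bf(iii)} If $b=1/2$, then {\rm(ii)} remains true with $t^{1/2}$ in place of $t^{1-a}$.
\end{lemma}
\begin{proof}
The hypotheses pass to each copy of \eqref{blocks}, so we treat one coordinate $i$ at a time.

\smallskip
{\bf Case 1:} $\ox_i=0$. For (i), let $y_\gamma$ be the largest diagonal entry with label $\gamma$ among the blocks $Y_j$. Then $y_0\le2$, and $y_1\le t/\kappa$ by \eqref{zero}. For $\gamma\in\Go$, both $y_\gamma$ and the off-diagonal entry of $Y_\gamma$ differ from $z_\gamma$ by at most $t^{1-b}\le t^\gamma$. Since $Y_\gamma\succeq0$, it follows that
\[
y_\gamma\le2t^\gamma+\sqrt{y_{\gamma^-}y_{\gamma^+}}.
\]
Lemma~\ref{chain} with $\mu_\gamma=y_\gamma t^{-\gamma}$ gives $y_\gamma\le Ct^\gamma$. Thus $|z_\gamma|\le Ct^a$ and $|\zeta_j|\le Ct^{1-b}\le Ct^a$, as required.

For (ii), let $s_\gamma$ be the sum of all diagonal entries with label $\gamma$ in the blocks $S_j$, and let $\ve:=\|B^*(S-\oS)\|$. Then $s_0\le t$ and $s_1\le C$. The component of $B^*(S-\oS)$ corresponding to $z_\gamma$ is $s_\gamma+2(S_\gamma)_{12}$. Hence
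\begin{equation}\label{srec}
s_\gamma\le\ve+2\sqrt{s_{\gamma^-}s_{\gamma^+}}\quad\mbox{and}\quad2|(S_\gamma)_{12}|\le s_\gamma+\ve\quad\mbox{for }\;\gamma\in\Go.
\end{equation}
As $\ve\le t^{1-a}\le t^{1-\gamma}$, Lemma~\ref{chain} with $\mu_\gamma=s_\gamma t^{\gamma-1}$ gives $s_\gamma\le Ct^{1-\gamma}\le Ct^b$ for $\gamma\in\Go$. The entries with label $1$ are within $\ve$ of $\kappa$. Finally, $2(S_\star)_{12}$ is a component of $A^*(S-\oS)$. All entries of $S-\oS$ in this copy are therefore $O(t^b)$.

For (iii), it suffices to show that $s_\gamma\le Ct^{1/2}$ for $\gamma\in\Go$, and we may assume $\Go\ne\emptyset$. Now $\Go\subset(0,1/2]$. Its largest element has $\gamma^+=1$, so it equals $1/2$ and has $\gamma^-=0$. By \eqref{srec}, $s_{1/2}\le Ct^{1/2}$. Every other $\gamma\in\Go$ has $\gamma^+\le2\gamma<1$, and so $\gamma^+\le1/2$. Thus $\Gamma\cap[0,1/2]$, rescaled by the factor $2$, is mediated. Lemma~\ref{chain} applies to it with the numbers $s_\gamma t^{-1/2}$.

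\smallskip
{\bf Case 2:} $\ox_i\ne0$. All perturbations in (i)--(iii) are at most $t^{1/2}$, and we show that the errors in this copy are $O(t^{1/2})$. A positive semidefinite block with a nonzero off-diagonal entry has a positive diagonal. Since every index is reachable from $\star$, all entries of all blocks $\oY_j$ are nonzero. From $\oS_j\oY_j=0$ we get
\[
\pi_j:=(\oS_j)_{11}(\oY_j)_{11}=(\oS_j)_{22}(\oY_j)_{22}=-(\oS_j)_{12}(\oY_j)_{12}\ge0.
\]
Given numbers $\tau_j$, differentiate $\sum_j\tau_j\la\oS_j,\Phi_j\ra$ with respect to $x_i$ and $z_\gamma$, and multiply the results by $\ox_i$ and $\bar z_\gamma$. This produces
\begin{equation}\label{flow}
-2\tau_\star\pi_\star\qquad\mbox{and}\qquad\sum_{j^-=\gamma}\tau_j\pi_j+\sum_{j^+=\gamma}\tau_j\pi_j-2\tau_\gamma\pi_\gamma.
\end{equation}
For $\tau_j\equiv1$, stationarity says that these quantities equal $-p|\ox_i|^p$ and $0$. Thus $\pi_\star>0$, and by reachability all $\pi_j>0$. Consequently all $\oS_j$ and $\oY_j$ have rank one. By \eqref{face}, in (i) each $\nabla\Phi_j(u-\ou)$ is within $O(t^{1/2})$ of the line $\R\oY_j$. Likewise, in (ii) and (iii) each $S_j-\oS_j$ is within $O(t^{1/2})$ of $\R\oS_j$. It remains to verify two injectivity statements for the variables of this copy.

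First, if $\nabla\Phi_jw=\tau_j\oY_j$ for all $j$, then $w=0$. Indeed, go through $\Go$ in increasing order and finish with $\star$. At each stage the upper left entry of $\nabla\Phi_jw$ is already known to vanish, and so $\tau_j=0$.

Second, if $\sum_j\tau_j\nabla\Phi_j^*\oS_j=0$, then all $\tau_j=0$. Indeed, the quantities \eqref{flow} vanish. With $\nu_j:=|\tau_j|\pi_j$ this gives $\nu_\star=0$ and $2\nu_\gamma\le\sum_{j^-=\gamma}\nu_j+\sum_{j^+=\gamma}\nu_j$. Multiplying by $\chi(\gamma):=\gamma(1-\gamma)$ and summing yields
\[
\sum_{\gamma\in\Go}\nu_\gamma\big(2\chi(\gamma)-\chi(\gamma^-)-\chi(\gamma^+)\big)\le0.
\]
The strict concavity of $\chi$ forces all $\nu_\gamma$ to vanish.
\end{proof}

\begin{theorem}[\bf realization of all pairs in $\Rp$]\label{upper}
For every $(a,b)\in\Rp$, the $(a,b)$-lift has a unique KKT pair, and at this pair the following hold:\\[1ex]
{\bf(i)} The lift has primal exponent $a$ and dual exponent $b$.\\[1ex]
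{\bf(ii)} The SOSC is satisfied if $a=1/2$, and calmness is satisfied if $b=1/2$.\\[1ex]
{\bf(iii)} There is an error bound with exponent $\omega/(1-\omega)$, where $\omega:=\min\{a,b\}$.
\end{theorem}
\begin{proof}
Whenever a value of $t$ chosen below is zero, we let $t\downarrow0$ instead. For feasible $u$ near $\ou$, formula \eqref{pgap} allows us to apply Lemma~\ref{est}(i) with $Y=\Phi(u)$ and $t=C(f(u)-f(\ou))$. For $\lm=-S$ near $\olm$ with $D(\lm)<\infty$, formula \eqref{dgap} allows us to apply Lemma~\ref{est}(ii) with $t=CD(\lm)$. This proves (i). It also shows that $(\ou,\olm)$ is isolated in the convex set $U\times\Lambda$, so the KKT pair is unique.

If $a=1/2$, the SOSC follows from Proposition~\ref{qg}. Let $b=1/2$, take $-S\in M_{\ou}(v,w)$ near $\olm$, and put $d:=\|S-\oS\|$. Then $\|\nabla\Phi^*(S-\oS)\|=\|v\|$. Since $\oY+w\in\K$ and $\la S,\oY+w\ra=0$,
\[
\la S,\oY\ra\le\la S,\oY\ra+\la\oS,\oY+w\ra=-\la S-\oS,w\ra\le d\|w\|.
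\]
Lemma~\ref{est}(iii) with $t=d\|w\|+\|v\|^2$ gives $d^2\le C(d\|w\|+\|v\|^2)$. Hence $d\le C(\|v\|+\|w\|)$, which completes the proof of (ii).

To prove (iii), take $(u,\lm)$ near $(\ou,\olm)$ and write $\sigma:=\sigma(u,\lm)$. Put $Y:=\Pi_\K(\Phi(u)+\lm)$ and $S:=Y-\Phi(u)-\lm$. Then $Y,S\in\K$, $\la Y,S\ra=0$, and $\|Y-\Phi(u)\|=\|S+\lm\|\le\sigma$. Therefore
\begin{equation}\label{stat}
\|\nabla g(x)-\nabla g(\ox)-A^*(S-\oS)\|+\|B^*(S-\oS)\|\le C\sigma.
\end{equation}
Let $d:=\|u-\ou\|+\|S-\oS\|$. Pair $\nabla_uL(u,-S)$ with $u-\ou$ and replace $\Phi(u)$ by $Y$, at a cost of at most $\sigma d$. Since $-\la S-\oS,Y-\oY\ra=\la S,\oY\ra+\la\oS,Y\ra$, we arrive at
\[
c\|x-\ox\|^2+\la S,\oY\ra+\la\oS,Y\ra\le C\sigma d.
\]
Together with \eqref{stat}, this verifies the hypotheses of Lemma~\ref{est}(i,\,ii) for $t=C'(\sigma d+\sigma^{1/(1-\omega)})$ with a large constant $C'$. Thus $d\le C(\sigma d)^\omega+C\sigma^{\omega/(1-\omega)}$, and so $d\le C\sigma^{\omega/(1-\omega)}$. It remains to note that $\|\lm-\olm\|\le\|S-\oS\|+\sigma$.
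\end{proof}

\section{Sharp Limits for Error Bounds and Convergence of ALM}\label{sec5}

Theorems~\ref{lower} and~\ref{upper} together describe all attainable exponents. Namely, some regular lift has primal exponent $\alpha$ and dual exponent $\beta$ at some KKT pair if and only if $\alpha\le a$ and $\beta\le b$ for some $(a,b)\in\Rp$. This includes $p=2$, for which $(1/2,1/2)\in\Rp$. To draw conclusions we need a few elementary properties of $\Rp$. Let us call $p$ {\em exceptional} if $p\in\{4/3,2,4\}$.

\begin{lemma}[\bf extremal pairs in $\Rp$]\label{arith}
The following hold:\\[1ex]
{\bf(i)} $(a,b)\in\Rp$ if and only if $(b,a)\in\mathcal R_q$. Every such pair has $a\le2/p$ and $b\le2/q$.\\[1ex]
{\bf(ii)} $(1/2,1/2)\in\Rp$ if and only if $p$ is exceptional.\\[1ex]
{\bf(iii)} For nonexceptional $p$, the maximum of $\min\{a,b\}$ over $\Rp$ is $\min\{1/3,2/r\}$, where $r=\max\{p,q\}$.\\[1ex]
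{\bf(iv)} For nonexceptional $p<4$, there is a largest $b$ with $(1/2,b)\in\Rp$. It equals $\min\{1/4,2/q\}$ if $p<2$ and $\min\{1/4,1-2/p\}$ if $p>2$.\\[1ex]
{\bf(v)} For $p<4/3$, the maximum of $b$ over $\Rp$ is $2/q$.
\end{lemma}
\begin{proof}
The reflection $\gamma\mapsto1-\gamma$ carries the three numbers in \eqref{c3} to the corresponding numbers for $q$. All three lie in $[1-2/q,2/p]$. This gives (i), and (ii) is immediate from \eqref{c3}.

If $a,b>1/3$, then \eqref{c1} and \eqref{c2} force $a=b=1/2$. Together with (i) and (ii), this gives the upper bound in (iii). To attain it we may assume $p>2$. The interval $[1/3,2/3]$ contains $1/p$ if $p\le3$ and contains $2/p$ if $3\le p\le6$. Hence $(1/3,1/3)\in\Rp$ for $p\le6$, while $(2/p,2/p)\in\Rp$ for $p\ge6$.

In (iv), condition \eqref{c2} amounts to $b\le1/4$. If $p>2$, only $2/p$ can lie in $[1/2,1-b]$, and it does so exactly when $b\le1-2/p$. If $p<2$, then $b\le2/q$ is necessary by (i). For $b=\min\{1/4,2/q\}$, the interval contains $1/p$ when $p>4/3$ and contains $2/p-1=1-2/q$ when $p<4/3$.

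For (v), use (i) and the pair $b=2/q$, $a=\min\{1/4,1-2b\}$.
\end{proof}

We can now determine when the hypotheses of \cite{hms} can be met.

\begin{theorem}[\bf compatibility of SOSC and calmness]\label{main}
Under the standing assumptions on \eqref{P}, with $p$ rational, the following hold:\\[1ex]
{\bf(i)} Some regular lift satisfies the SOSC at some KKT pair if and only if $p\le4$.\\[1ex]
{\bf(ii)} Some regular lift satisfies calmness at some KKT pair if and only if $p\ge4/3$.\\[1ex]
{\bf(iii)} Some regular lift satisfies both at the same KKT pair if and only if $p\in\{4/3,2,4\}$.\\[1ex]
In each positive case the lift can be built from three-dimensional second-order cones and has a unique KKT pair. For nonexceptional $p$, no lift \eqref{lift}, regular or not, satisfies the SOSC, calmness, and uniqueness of the multiplier together.
\end{theorem}
\begin{proof}
Let $p\ne2$ and take the pair $(a,b)$ from Theorem~\ref{lower} with $\delta$ small. By Lemma~\ref{red}(i), the SOSC forces $a=1/2$ and calmness forces $b=1/2$. The necessity statements follow from Lemma~\ref{arith}(i,\,ii). For sufficiency, Lemma~\ref{arith}(ii,\,iv) provides a pair in $\Rp$ with $a=1/2$ whenever $p\le4$. By symmetry there is one with $b=1/2$ whenever $q\le4$, and $(1/2,1/2)\in\Rp$ for exceptional $p$. Now apply Theorem~\ref{upper}. The last assertion holds because its hypotheses imply regularity.
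\end{proof}

The next theorem shows that the conclusion of \cite[Theorem~3.1]{hms} is lost along with its hypotheses. No other set of assumptions can restore it for a regular lift.

\begin{theorem}[\bf best error bound over all regular lifts]\label{eb}
Under the standing assumptions on \eqref{P}, with $p$ rational, the largest $\theta\in(0,1]$ for which some regular lift has an error bound with exponent $\theta$ at some KKT pair is
\[
\theta(p)=\begin{cases}1&\mbox{if }\;p\in\{4/3,2,4\},\\[0.5ex]
\min\Big\{\dfrac12,\dfrac2{r-2}\Big\}&\mbox{otherwise, where }\;r=\max\{p,q\}.\end{cases}
\]
\end{theorem}
\begin{proof}
For nonexceptional $p$, Lemma~\ref{red}(ii), Theorem~\ref{lower}, and Lemma~\ref{arith}(iii) give $\theta/(1+\theta)\le\min\{1/3,2/r\}$, which means $\theta\le\theta(p)$. In all cases the value $\theta(p)$ is attained by Theorem~\ref{upper}(iii) and Lemma~\ref{arith}(ii,\,iii).
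\end{proof}

We turn to the ALM. For a regular lift, its subproblems are solvable. Otherwise the convex function $\L(\cdot,\lm,\rho)$ would be bounded above on some ray $\ou+\R_+w$ with $w\ne0$. Since $f$ has an affine minorant, this forces $\nabla\Phi\,w\in\K$. It also makes $f$ bounded above, and thus nonincreasing, on the ray. The ray would then lie in the bounded set $U$.

Given $\olm\in\Lambda$, $\delta>0$, and penalties $\rho_k>0$, define the {\em worst-case error} of \eqref{ALM} and the accumulated penalty by
\[
E_k:=\sup\big\{\dist(\lm^k;\Lambda)\;\big|\;\lm^0\in\B_\delta(\olm)\big\},\qquad\Sigma_k:=\rho_0+\cdots+\rho_{k-1}.
\]
Under the assumptions of \cite[Theorem~5.3]{hms}, the contraction estimate proved there makes $E_k$ decay geometrically for small $\delta$ and a large constant penalty.

\begin{theorem}[\bf best worst-case rates of the exact ALM]\label{rate}
Let the standing assumptions on \eqref{P} hold with $p$ rational. In {\rm(i)} and {\rm(ii)}, the radius $\delta$ and the penalties are arbitrary, and $c>0$ does not depend on $k\ge1$.\\[1ex]
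{\bf(i)} If $p<4/3$, then $E_k\ge c\,\Sigma_k^{-2/(q-4)}$ for every regular lift and every $\olm\in\Lambda$.\\[1ex]
{\bf(ii)} If $p$ is nonexceptional and a regular lift satisfies the SOSC at $(\ou,\olm)$, then $p<4$ and
\[
E_k\ge c\,\Sigma_k^{-\nu(p)},\qquad\nu(p):=\begin{cases}2/(q-4)&\mbox{if }\;1<p<8/7,\\(p-2)/(4-p)&\mbox{if }\;2<p<8/3,\\1/2&\mbox{otherwise}.\end{cases}
\]
In all these cases $\nu(p)\le1/2$.\\[1ex]
{\bf(iii)} Let $\rho_k\equiv\rho>0$ and let $\delta$ be small. Then the bounds in {\rm(i)} and {\rm(ii)} are attained up to constant factors by second-order cone lifts of the respective types. For every $p\ge4/3$ there is a regular second-order cone lift for which $E_k$ decays geometrically.
\end{theorem}
\begin{proof}
We use the proximal interpretation of the ALM due to Rockafellar \cite{roc}. The iteration \eqref{ALM} gives $\nabla_uL(u^{k+1},\lm^{k+1})=0$ and $\Phi(u^{k+1})-(\lm^{k+1}-\lm^k)/\rho_k\in N_{-\K}(\lm^{k+1})$. Hence for every $\lm\in-\K$,
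\begin{equation}\label{prox}
D(\lm)\ge f(\ou)-L(u^{k+1},\lm)\ge D(\lm^{k+1})+\rho_k^{-1}\la\lm-\lm^{k+1},\lm^k-\lm^{k+1}\ra.
\end{equation}
If $D(\lm^0)<\infty$, the choice $\lm=\lm^k$ gives $\sum_k\rho_k^{-1}\|\lm^{k+1}-\lm^k\|^2\le D(\lm^0)$. The Cauchy-Schwarz inequality then yields
\begin{equation}\label{travel}
\|\lm^k-\lm^0\|\le\big(\Sigma_kD(\lm^0)\big)^{1/2}.
\end{equation}

Let $\beta<1/2$ be the maximal value of $b$ from Lemma~\ref{arith}(v) in case (i), and from Lemma~\ref{arith}(iv) in case (ii). As $E_k$ is nondecreasing in $\delta$, we may take $\delta$ small. The pair from Theorem~\ref{lower} then has $b\le\beta$; in case (ii) this is because the SOSC forces $a=1/2$. Starting from $\lm^0=\lm_t$ and using \eqref{travel}, we get
\[
E_k\ge ct^\beta-C(\Sigma_kt)^{1/2}\quad\mbox{for all small }\;t>0.
\]
The choice $t=\ve\Sigma_k^{-1/(1-2\beta)}$ with a small fixed $\ve>0$ gives $E_k\ge c\,\Sigma_k^{-\beta/(1-2\beta)}$. Substituting the values of $\beta$ proves (i) and (ii).

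For (iii), take the $(a,b)$-lift of the relevant extremal pair, or of a pair with $b=1/2$ for the last assertion. The rest is the standard derivation of proximal rates from growth; cf.\ \cite{luque}. Put $d_k:=\|\lm^k-\olm\|$. Inequality \eqref{prox} with $\lm=\olm$ gives $d_{k+1}^2+2\rho D(\lm^{k+1})\le d_k^2$. So the iterates stay in $\B_\delta(\olm)$, and Theorem~\ref{upper}(i) yields
\[
d_{k+1}^2+c\,d_{k+1}^{1/b}\le d_k^2.
\]
For $b=1/2$ this is a linear rate. For $b<1/2$, put $\eta:=1/(2b)-1>0$ and suppose that $d_{k+1}>0$. If $d_{k+1}^2\le d_k^2/2$, then $d_{k+1}^{-2\eta}-d_k^{-2\eta}\ge(2^\eta-1)\delta^{-2\eta}$. Otherwise this difference is at least $\eta d_k^{-2\eta-2}(d_k^2-d_{k+1}^2)\ge c\eta2^{-\eta-1}$. Summation gives $d_k\le Ck^{-b/(1-2b)}$ uniformly in $\lm^0$.
\end{proof}

The lower bounds in Theorem~\ref{rate} concern the multipliers of the lifted program, and the starting point that realizes them may depend on $k$. They show that a linear rate, uniform over a neighborhood of starting points, requires $\Sigma_k$ to grow geometrically. We make no claim about the rate of the $x$-component alone.

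\begin{example}[\bf exceptional exponents and three lifts for $p=3/2$]
For $p=4$, the lift satisfying both hypotheses minimizes $\zeta$ subject to $x^2\le z$ and $z^2\le\zeta$. For $p=4/3$, it minimizes $\kappa(\zeta_1+\zeta_2)$ subject to $x^2\le z\zeta_1$, $z^2\le\zeta_2$, and $z,\zeta_1\ge0$.

For $p=3/2$ one has to choose. The set $\Gamma=\{0,\frac13,\frac23,1\}$ gives the best error bound exponent, which is $1/2$. The set $\{0,\frac12,\frac7{12},\frac23,\frac34,1\}$ gives the SOSC, with $E_k$ of exact order $k^{-1/2}$ for a constant penalty. The set $\{0,\frac16,\frac13,\frac12,1\}$ gives calmness and a linear rate, but violates the SOSC.
\end{example}

\section{Nonlinear Second-Order Cone Lifts}\label{sec6}

The theory of \cite{hms} allows nonlinear and nonconvex data, so it is natural to ask whether this freedom helps. For $p\ge2$ it does for a trivial reason: $\ph$ is $\mathcal C^2$-smooth, and no cone is needed. We show that for $1<p<2$ it yields no new exponent, provided that the multiplier set is bounded. Here $p$ need not be rational.

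Let $h$ and $\Phi$ be $\mathcal C^2$-smooth around $\ou=(\ox,\bar z)$. We call them a {\em local lift} of $\ph$ if two conditions hold. First, $h(x,z)\ge\ph(x)$ for all feasible $(x,z)$ near $\ou$. Second, for each $x$ near $\ox$ there is a feasible point $u[x]=(x,z[x])$ with $h(u[x])=\ph(x)$, where $u[\ox]=\ou$ and $u[x]\to\ou$ as $x\to\ox$. As before, $f(u):=g(x)+h(u)$.

\begin{theorem}[\bf nonlinear lifts for $1<p<2$]\label{nonlin}
Let the standing assumptions on \eqref{P} hold with $1<p<2$. Suppose that a local lift has a bounded multiplier set $\Lambda$ at $\ou$ and satisfies the SOSC and calmness at a KKT pair $(\ou,\olm)$. Then $p=4/3$.
\end{theorem}
\begin{proof}
Let $P$ project onto the kernel of $\oY:=\Phi(\ou)$, and define
\[
\mathcal N:=\{S\in\K\;|\;S=PSP\},\qquad G(S):=\nabla_uL(\ou,-S).
\]
Then $-\Lambda=\{S\in\mathcal N\,|\,G(S)=0\}$. Denote the affine hull of this set by $\mathcal A$. Applying calmness to $(1-\ve)\olm-\ve S\in M_{\ou}(\ve G(S),0)$ with a small fixed $\ve>0$ gives
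\begin{equation}\label{aff}
\dist(S;\mathcal A)\le C\|G(S)\|\quad\mbox{for all }\;S\;\mbox{ in a bounded subset of }\;\mathcal N.
\end{equation}
Proposition~\ref{qg} gives
\begin{equation}\label{ux}
\|u[x]-\ou\|^2\le C\big(F(x)-F(\ox)\big)\quad\mbox{for all }\;x\;\mbox{ near }\;\ox.
\end{equation}

We first examine tilted problems. For small $s\in\R$, let $x^s$ minimize $F(x)-sx_1$, so that $x^s\to\ox$ as $s\to0$. The convex function $F(x)-|x_1|^p$ is stationary at $\ox$. Hence $|x_1^s|^p\le F(x^s)-F(\ox)\le sx_1^s$, and therefore $F(x^s)-F(\ox)\le|s|^q$. By \eqref{ux}, $u[x^s]-\ou=O(|s|^{q/2})$.

The point $u[x^s]$ is a local minimizer of $f(u)-sx_1$ over the feasible set. Robinson's condition at $\ou$ provides multipliers $-W_s$ at these points, and they remain bounded. Since $W_s\Phi(u[x^s])=0$, we have $W_s\oY=O(|s|^{q/2})$ and thus $W_s(I-P)=O(|s|^{q/2})$. Consequently $S_s:=PW_sP\in\mathcal N$ satisfies
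\begin{equation}\label{tilt}
G(S_s)=se_1+O(|s|^{q/2}).
\end{equation}
Recall that $q>2$. By \eqref{aff}, $V_s:=S_s-\Pi_{\mathcal A}(S_s)=O(|s|)$. Let $V$ be a cluster point of $V_s/s$ as $s\downarrow0$, and pick $S^\circ$ in the relative interior of $-\Lambda$. Since $G$ is affine and vanishes on $\mathcal A$,
\[
V=PVP\quad\mbox{and}\quad G(S^\circ+\tau V)=\tau e_1\quad\mbox{for all }\;\tau\in\R.
\]

Next we locate $V$ relative to the cone. Let $Q$ project onto $\ker S^\circ$. Each element of $-\Lambda$ is dominated by a multiple of $S^\circ$, so $QS=0$ for all $S\in\mathcal A$. Apply \eqref{aff} and \eqref{tilt} to the midpoint of $S_s$ and $S_{-s}$. This gives $\la Q,S_s\ra+\la Q,S_{-s}\ra=O(|s|^{q/2})$, where both terms are nonnegative. Using \eqref{mat}, we deduce that
\[
QV_sQ=QS_sQ=O(|s|^{q/2})\quad\mbox{and}\quad QV_s=QS_s=O(|s|^{q/4}).
\]
Hence $QVQ=0$, and even $QV=0$ if $q>4$. On the range of $P$, split the space into the range and the kernel of $S^\circ$. Taking a Schur complement shows that there is $C_0\ge0$ with
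\[
Z_\tau:=S^\circ+\tau V+C_0\tau^2P\in\mathcal N\quad\mbox{for all small }\;\tau>0,
\]
and that we may take $C_0=0$ if $q>4$.

Finally, test $Z_\tau$ against $u:=u[\ox+\ve e_1]$ with small $\ve>0$. As $p<2$, we have $f(u)-f(\ou)=O(\ve^p)$, and \eqref{ux} gives $u-\ou=O(\ve^{p/2})$. Feasibility of $u$ and Taylor's formula yield
\[
f(u)-f(\ou)\ge L(u,-Z_\tau)-L(\ou,-Z_\tau)\ge\la G(Z_\tau),u-\ou\ra-C\|u-\ou\|^2.
\]
Thus there is $C_1>0$ such that
\[
\tau\ve\le C_1\ve^p+C_1C_0\tau^2\ve^{p/2}\quad\mbox{for all small }\;\tau,\ve>0.
\]
If $q>4$, then $C_0=0$, and this inequality fails for fixed $\tau$ as $\ve\downarrow0$. Hence $p\ge4/3$. On the other hand, the choice $\tau=2C_1\ve^{p-1}$ gives $\ve^p=O(\ve^{5p/2-2})$, which requires $p\le4/3$. This completes the proof.
\end{proof}

To conclude, let us compare these results with \cite[Example~3.2]{hms}. That example shows that calmness cannot be omitted for a particular program. Theorems~\ref{main}--\ref{rate} show that, for \eqref{P} with nonexceptional rational $p$, passing to another regular affine lift cannot remove the difficulty, even if arbitrarily large semidefinite blocks are allowed. Our lower bounds permit nonunique multipliers, so they also limit what the extensions in \cite{hs,wd} can give for regular lifts. They do not cover formulations with unbounded sets of multipliers or solutions.

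\end{document}
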